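\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,framed}
\usepackage[round]{natbib}
\usepackage{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\newcommand{\ind}{\hspace*{1.5em}}

\title{On Harmonic Batch Sizes with applications to the\\ Most Biased Coin Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof that a heavy coin can be found efficiently with no knowledge of the bag it comes from. In the most biased coin problem, each coin drawn from an infinite bag is heavy with probability $\alpha\le 1/2$, and heavy coins exceed light ones in mean by $\epsilon$. \citet{JHR} showed that a player who holds one coin at a time, and knows neither $\alpha$ nor the means, can find a heavy coin with probability $1-\delta$ at an expected cost within logarithmic factors of $H=1/(\alpha\epsilon^2)$. Their proof analyzes a two-boundary random walk over a grid of guesses for $(\alpha,\epsilon)$. We replace the grid by one rule: flip the $i$th coin in batches of size proportional to $1/i$. The analysis then ends at the first heavy coin and needs only the inequalities of Hoeffding and Markov. It also gives the stronger bound $O(H\log H+\epsilon^{-2}\log(1/\delta))$, in the same model and for all distributions on $[0,1]$.
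\end{abstract}

\section{Introduction}
A search among many noisy alternatives has to divide its effort between trying new ones and measuring the current one. The most biased coin problem isolates this choice. A bag holds infinitely many coins. A fraction $\alpha$ are ``heavy,'' with mean $\theta_1$, and the rest are ``light,'' with mean $\theta_0<\theta_1$. The player draws coins, flips them, and must name a heavy one with probability at least $1-\delta$. Throughout we write
\[
\epsilon=\theta_1-\theta_0,\qquad H=\frac{1}{\alpha\epsilon^2}.
\]
About $1/\alpha$ coins must be examined, at about $1/\epsilon^2$ flips each. A player who does not know the parameters knows neither of these numbers.

With known parameters, $O(H+\epsilon^{-2}\log(1/(\alpha\delta)))$ flips suffice in expectation \citep{CK,MTN}. The main result of \citet[Theorem 8]{JHR} removes this knowledge entirely. They give a procedure that takes only $\delta$ as input, holds one coin at a time, and uses at most
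\begin{equation}\label{eq:old}
c\,H\log_2 H\,\Big(\alpha\log_2(1/\epsilon^2)+\log\log_2 H+\log(1/\delta)\Big)
\end{equation}
flips in expectation. Their proof has three layers. Three lemmas control boundary crossings of a random walk, one of them by dyadic peeling and a maximal inequality. These lemmas and Wald's identity give guarantees for a subroutine that is supplied with guesses of $\alpha$ and $\epsilon$. Finally, a covering argument places the guesses at ``landmarks'' in the $(\alpha,\epsilon)$ plane, and the expected costs are summed over landmarks and stages.

In this work we reach the same guarantee through a different procedure, chosen so that these layers are unnecessary. Our contributions are as follows.
\begin{itemize}
\item We prove the guarantee \eqref{eq:old} in about a page (Appendix~\ref{app:main}). The idea is to test coins in order of decreasing precision. If the test applied near position $1/\alpha$ can resolve the gap $\epsilon$, then so can every earlier test, and the proof never has to study the cost of a badly tuned one.
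\item The same proof improves \eqref{eq:old} to $c\,(H\log H+\epsilon^{-2}\log(1/\delta))$. The iterated logarithm disappears, and the dependence on $\delta$ becomes the same as with known parameters.
\end{itemize}

\subsection{Motivation and Related Work}
The rule of one coin at a time suits applications in which a rejected alternative is gone, such as the screening of crowd workers described by \citet{JHR}. That paper and its conference version \citep{JHRnips} are the closest work, and we know of no other proof of \eqref{eq:old} in this model. We keep two of their devices: estimating $\theta_0$ by the smallest average among a few coins, and doubling a budget until a coin is accepted.

Our other ingredients also have precedents. Comparing a coin with a threshold repeatedly, and dropping it at its first failure, appears in the sequential thresholding of \citet{MTN} and in \citet[Section 4]{GM}. In both, the threshold is computed from known quantities. The allocation $n/(i\log n)$ is modeled on the Successive Rejects algorithm of \citet{ABM}, where $i$ is an empirical rank; here $i$ is the order of arrival. Paying one logarithm to spread effort evenly over all scales is familiar from the restart strategy of \citet{LSZ}.

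Later work on infinite-armed bandits allows more general bags but gives different guarantees. The procedures of \citet{AAKA} and \citet{GS} take a target quantile and an accuracy as inputs, which play the roles of $\alpha$ and $\epsilon$. The elimination algorithm of \citet{HCMC} needs neither, but it keeps many arms at once and runs for a budget fixed in advance, so it does not decide when to stop.

\subsection{Preliminaries}
Logarithms are natural unless a base is shown, and $c$ denotes an absolute constant. If $\widehat\mu$ is the average of $t$ independent $[0,1]$-valued variables with mean $\mu$, then for $x\geq 0$ the inequality of \citet{Hoeffding} states that
\begin{equation}\label{eq:hoeffding}
\P(\widehat\mu\ge\mu+x)\le e^{-2tx^2}\qquad\text{and}\qquad \P(\widehat\mu\le\mu-x)\le e^{-2tx^2}.
\end{equation}

\subsection{The Most Biased Coin Problem Statement}
Fix $\alpha\in(0,1/2]$ and two distributions on $[0,1]$ with means $\theta_0<\theta_1$, so that $H\ge2$. Each coin drawn is heavy with probability $\alpha$ and light otherwise, independently of the others. Given the types, all flips are independent, and follow the distribution of mean $\theta_1$ for heavy coins and that of mean $\theta_0$ for light coins. We speak of coins and flips although the distributions need not be Bernoulli.

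A procedure may flip or output only the coin it drew most recently, and it flips every coin it draws at least once. Its only input is $\delta$. We write $T$ for its total number of flips.

\begin{definition}
A procedure is \emph{$\delta$-probably correct} if, on every such instance, it stops and outputs a heavy coin with probability at least $1-\delta$.
\end{definition}

\section{Upper bounds and algorithms}
Table~\ref{tab:bounds} compares our main result, Theorem~\ref{thm:main}, with the earlier bounds. We first describe one round of the procedure and then combine the rounds. The proofs are in Appendix~\ref{app:main}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|}\hline
\textbf{Parameters $\alpha,\theta_0,\theta_1$} & \textbf{Expected flips, up to a constant}\\\hline
Known \citep{CK} & $H+\epsilon^{-2}\log\frac1{\alpha\delta}$\\\hline
Unknown \citep{JHR} & $H\log H\,\big(\alpha\log\frac1{\epsilon^2}+\log\log_2 H+\log\frac1\delta\big)$\\\hline
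Unknown (Theorem~\ref{thm:main}) & $H\log H+\epsilon^{-2}\log\frac1\delta$\\\hline
\end{tabular}
\caption{Cost of finding a heavy coin with confidence $1-\delta$.}
\label{tab:bounds}
\end{table}

\subsection{A single round with a fixed budget}
Round $n$ of Algorithm~\ref{alg:main} first estimates $\theta_0$ and then tests candidates one after another. A candidate is kept for as long as its average stays above a threshold. The threshold exceeds the estimate by an allowance for estimation error, plus the typical fluctuation of one batch.

\begin{algorithm}[ht]
\begin{framed}
\textbf{Given} $\delta\in(0,1)$.\\
\textbf{For} $n=4,8,16,\dots$ (round $n$):\\
\ind \textbf{Draw} four reference coins in turn and flip each $n$ times.\\
\ind \textbf{Set} $\widehat\theta$ to the smallest of their averages, and $r=\sqrt{\log(n/\delta)/n}$.\\
\ind \textbf{For} $i=1,2,\dots$, while this round's earlier candidates used fewer than $n$ flips in total:\\
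\ind\ind \textbf{Draw} candidate $i$. \textbf{Set} $m_i=\big\lceil \frac{n}{24\,i\log n}\big\rceil$ and $\gamma_i=\widehat\theta+2r+1/\sqrt{m_i}$.\\
\ind\ind \textbf{Repeat}:\\
\ind\ind\ind \textbf{Flip} the candidate $m_i$ times (one batch).\\
\ind\ind\ind \textbf{If} the average of all its flips is below $\gamma_i$, \textbf{discard} it and go to the next $i$.\\
\ind\ind\ind \textbf{Else if} it has been flipped at least $n$ times, \textbf{output} it and stop.
\end{framed}
\caption{Search with harmonic batch sizes. The budget is checked only between candidates.}
\label{alg:main}
\end{algorithm}

\begin{lemma}[One round]\label{lem:round}
Round $n$ of Algorithm~\ref{alg:main}, run on its own,
\begin{enumerate}
\item uses at most $7n$ flips;
\item outputs a light coin with probability at most $2\delta/n$;
\item outputs some coin with probability at least $3/5$, provided that
\begin{equation}\label{eq:large}
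n\ \ge\ 2400\,H\log n+25\,\epsilon^{-2}\log(1/\delta).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{remark}
The third claim explains the batch sizes. The first heavy candidate arrives near position $i=1/\alpha$, where $m_i$ is of order $n\alpha/\log n$. This exceeds $1/\epsilon^2$ once $n/\log n$ is a large multiple of $H$, however $H$ splits into $1/\alpha$ and $1/\epsilon^2$. Earlier batches are at least as large, so each earlier candidate is discarded after $O(1)$ batches on average. By the harmonic sum, these candidates leave most of the budget unspent.
\end{remark}

\subsection{A fully adaptive strategy when $\alpha,\theta_0,\theta_1$ are unknown}
Summing Lemma~\ref{lem:round} over the rounds gives the main result.

\begin{theorem}[Unknown $\alpha,\theta_0,\theta_1$]\label{thm:main}
For every $\delta\in(0,1)$, Algorithm~\ref{alg:main} is $\delta$-probably correct and satisfies
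\[
\E[T]\le c\left(H\log H+\frac{\log(1/\delta)}{\epsilon^2}\right).
\]
\end{theorem}

\begin{remark}\label{rem:compare}
Theorem~\ref{thm:main} implies \eqref{eq:old}. Its second term is at most $H\log_2H\log(1/\delta)$. Its first term is covered because the bracket in \eqref{eq:old} is at least $\log 2$ whenever $H\ge4$ or $\delta\le1/2$. In the remaining corner the bracket has to be read as bounded below by a constant, since it tends to zero as $(\alpha,\epsilon,\delta)\to(1/2,1,1)$ while every procedure makes at least one flip.
\end{remark}

\begin{remark}
\citet{JHR} state \eqref{eq:old} for their own landmark algorithm. For readers who need that particular algorithm, Appendix~\ref{app:landmark} verifies its bound briefly. Nothing else in this paper depends on that appendix.
\end{remark}

\section{Conclusion}
One decreasing sequence of batch sizes adapts to both the rarity of heavy coins and the size of the gap. It reduces the analysis to a union bound over the ways of missing the first heavy coin. The resulting bound exceeds the one for known parameters only by the factor $\log H$ in its first term, and we have not addressed whether that factor is necessary. The stopping rule relies on there being just two means, so that a coin better than some other coin is heavy. Bags with more types would need a different rule.

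\begin{thebibliography}{99}
\bibitem[Audibert et~al.(2010)]{ABM}
J.-Y. Audibert, S. Bubeck, and R. Munos. Best arm identification in multi-armed bandits. In \emph{COLT}, 2010.

\bibitem[Aziz et~al.(2018)]{AAKA}
M. Aziz, J. Anderton, E. Kaufmann, and J. Aslam. Pure exploration in infinitely-armed bandit models with fixed-confidence. In \emph{ALT}, 2018. arXiv:1803.04665.

\bibitem[Chandrasekaran and Karp(2014)]{CK}
K. Chandrasekaran and R. Karp. Finding a most biased coin with fewest flips. In \emph{COLT}, 2014. arXiv:1202.3639.

\bibitem[de~Heide et~al.(2021)]{HCMC}
R. de Heide, J. Cheshire, P. M\'enard, and A. Carpentier. Bandits with many optimal arms. In \emph{NeurIPS}, 2021. arXiv:2103.12452.

\bibitem[Gong and Sellke(2023)]{GS}
X.-Y. Gong and M. Sellke. Asymptotically optimal pure exploration for infinite-armed bandits. arXiv:2306.01995, 2023.

\bibitem[Grossman and Moshkovitz(2016)]{GM}
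O. Grossman and D. Moshkovitz. Amplification and derandomization without slowdown. In \emph{FOCS}, 2016. arXiv:1509.08123.

\bibitem[Hoeffding(1963)]{Hoeffding}
W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Jamieson et~al.(2016a)]{JHR}
K. Jamieson, D. Haas, and B. Recht. On the detection of mixture distributions with applications to the most biased coin problem. arXiv:1603.08037, 2016.

\bibitem[Jamieson et~al.(2016b)]{JHRnips}
K. Jamieson, D. Haas, and B. Recht. The power of adaptivity in identifying statistical alternatives. In \emph{NIPS}, pages 775--783, 2016.

\bibitem[Luby et~al.(1993)]{LSZ}
M. Luby, A. Sinclair, and D. Zuckerman. Optimal speedup of Las Vegas algorithms. \emph{Information Processing Letters}, 47:173--180, 1993.

\bibitem[Malloy et~al.(2013)]{MTN}
M. Malloy, G. Tang, and R. Nowak. The sample complexity of search over multiple populations. \emph{IEEE Transactions on Information Theory}, 59, 2013. arXiv:1209.1380.
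\end{thebibliography}

\appendix
\section{Proofs of Upper Bounds}\label{app:main}
Imagine that each round has its own reference coins and its own infinite list of candidates, with all types and flips generated in advance. The rounds are then independent, and we may speak of the outcome of a candidate's test whether or not the candidate is reached. The candidates and their flips are independent of $\widehat\theta$.

\subsection{Proof of Lemma~\ref{lem:round}}
\begin{proof}
\textbf{Claim 1.} The reference coins use $4n$ flips. The candidates before the last use fewer than $n$, and the last uses at most $n+m_i\le 2n$.

\medskip\noindent
\textbf{Claim 2.} Every coin has mean at least $\theta_0$, and $e^{-2nr^2}=(\delta/n)^2$. Hence \eqref{eq:hoeffding} gives $\P(\widehat\theta<\theta_0-r)\le4(\delta/n)^2$. Condition on a value $\widehat\theta\ge\theta_0-r$, so that every $\gamma_i\ge\theta_0+r$. A light candidate $i$ is output only if its first $m_i\lceil n/m_i\rceil\ge n$ flips average at least $\gamma_i$, which has probability at most $(\delta/n)^2$. Only the first $n$ candidates can be reached. The total is at most $(n+4)(\delta/n)^2\le2\delta/n$.

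\medskip\noindent
\textbf{Claim 3.} Let $K=\lceil3/\alpha\rceil\le4/\alpha$. Condition \eqref{eq:large} gives $r\le\epsilon/5$ and $n/(24K\log n)\ge25/\epsilon^2$. Thus for all $i\le K$,
\begin{equation}\label{eq:batch}
\frac1{\sqrt{m_i}}\le\frac\epsilon5\qquad\text{and}\qquad m_i\le\frac{n}{12\,i\log n}.
\end{equation}
It also gives $n\ge eK$, so $\sum_{i\le K}1/i\le\log n$ and $\sum_{i\le K}m_i\le n/12$.

We have $|\widehat\theta-\theta_0|\le r$ unless all four reference coins are heavy or one of their averages misses its mean by more than $r$. These exceptions have probability at most $1/16+8/n^2\le1/12$. Condition on a value of $\widehat\theta$ with $|\widehat\theta-\theta_0|\le r$. By \eqref{eq:batch}, for every $i\le K$,
\[
\theta_0+\frac1{\sqrt{m_i}}\ \le\ \gamma_i\ \le\ \theta_0+3r+\frac1{\sqrt{m_i}}\ \le\ \theta_1-\frac1{\sqrt{m_i}}.
\]
Apply \eqref{eq:hoeffding} with $t=jm_i$ and $x=1/\sqrt{m_i}$. Whatever the type of candidate $i$, \emph{the average of its first $j$ batches is on the wrong side of $\gamma_i$ with probability at most $e^{-2j}$}. Note that $\sum_{j\ge1}e^{-2j}<1/6$. Among the first $K$ candidates, three things can now go wrong.
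\begin{enumerate}
\item[(a)] None is heavy. This has probability $(1-\alpha)^K\le e^{-3}<1/20$.
\item[(b)] The first heavy one is discarded by its test. By a union bound over $j$, this has probability at most $1/6$.
\item[(c)] The tests of the light ones need $n$ or more flips in total. A light candidate receives a $(j+1)$st batch with probability at most $e^{-2j}$, so the expected total is at most $\frac76\sum_{i\le K}m_i<n/10$. By Markov's inequality, this event has probability at most $1/10$.
\end{enumerate}
If none of these occurs, then either an earlier candidate is output, or the first heavy candidate is reached and output. So the round outputs nothing with probability at most $\frac1{12}+\frac1{20}+\frac16+\frac1{10}=\frac25$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Put $A=2400H$ and $B=25\epsilon^{-2}\log(1/\delta)$. Since $\log n\le\log(2A)+n/(2A)$, condition \eqref{eq:large} holds for all $n\ge n_*:=2A\log(2A)+2B$. Let $N$ be the power of two in $[n_*,2n_*)$. By Claim 3, round $2^jN$ is reached with probability at most $(2/5)^j$. By Claim 1, the rounds before $N$ use at most $7N$ flips together, and
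\[
\E[T]\le7N+\sum_{j\ge0}7\cdot2^jN\,(2/5)^j=42N\le84\,n_*.
\]
As $H\ge2$, this is the stated bound. In particular the algorithm stops almost surely. By Claim 2, its output is light with probability at most $\sum_{n=4,8,\dots}2\delta/n=\delta$.
\end{proof}

\section{The landmark algorithm}\label{app:landmark}
This appendix checks \eqref{eq:old} for Algorithm 5 of \citet{JHR} itself. It follows their outline, with a standard supermartingale in place of their three lemmas. The notation is local.

Stage $\ell=1,2,\dots$ of that algorithm makes one call for each $k=0,\dots,\ell$, with $a=2^{k-\ell}$, $g=2^{-(k+1)/2}$ and $d=\delta/(2\ell^3)$. Put
\[
n=\lceil2\log(9)/a\rceil,\quad L=\log(14n/d),\quad m=\lceil64L/g^2\rceil,\quad d'=\min\{d/8,\,1/(mg^2)\}.
\]
A call flips five reference coins $\lceil8g^{-2}\log(10/d')\rceil$ times each, and sets $\gamma$ to the smallest average plus $g/2$. It then tests up to $n$ coins, for up to $m$ flips each. With $S_j$ the sum of a coin's first $j$ flips minus $j\gamma$, the coin is output when $S_j>8L/g$ and discarded when $S_j<-8\log(21)/g$.

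We use two standard facts. Suppose a random walk $S_j$ has i.i.d.\ steps of mean at most $-g/4$, lying in a subinterval of $[-2,2]$ of length one, and let $b>0$. By Hoeffding's lemma $e^{2gS_j}$ is a supermartingale, so $\P(\sup_jS_j\ge b)\le e^{-2gb}$. By Wald's identity, the walk falls below $-b$ in expected time at most $4(b+2)/g$.

\medskip\noindent
\textbf{Error.} By \eqref{eq:hoeffding}, with probability at least $1-d'$ all five averages are within $g/4$ of their means, and then $\gamma\ge\theta_0+g/4$. So a call outputs a light coin with probability at most $d'+ne^{-16L}\le d/2$. The sum over all calls is at most $\sum_\ell(\ell+1)\delta/(4\ell^3)<\delta$.

\medskip\noindent
\textbf{Cost.} The reference coins of a call use $O(L/g^2)$ flips. Each tested coin uses $O(g^{-2})+(\alpha+d')m=O((1+\alpha L)/g^2)$ flips in expectation. Both $n/g^2$ and $\sum_kg^{-2}$ are $O(2^\ell)$, and $L=O(\ell+\log(1/\delta))$. So stage $\ell$ has expected cost $O(\ell2^\ell(1+\alpha\ell+\log(1/\delta)))$.

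\medskip\noindent
\textbf{Stopping.} If $\ell\ge\ell_*:=\lceil\log_2H\rceil$, some call has $a\le\alpha<2a$, and hence $g^2=1/(2a2^\ell)\le\epsilon^2$. In that call, $\gamma\le\theta_1-g/4$ except with probability $d'+1/32\le3/32$, and one of the $n$ coins is heavy except with probability $e^{-\alpha n}\le1/81$. The first heavy coin then crosses the lower boundary with probability at most $21^{-16}$. By \eqref{eq:hoeffding}, it has $S_m\le8L/g\le mg/8$ with probability at most $e^{-2L}\le1/196$. So the call outputs nothing with probability less than $1/5$.

Thus stage $\ell_*+j$ is reached with probability at most $5^{-j}$, and its cost bound is at most $(1+j)^22^j$ times that of stage $\ell_*$. Summing over all stages and using $\alpha\log(1/\alpha)\le1$ gives
\[
\E[T]\le c\,H\log H\,\big(1+\alpha\log(1/\epsilon^2)+\log(1/\delta)\big).
\]
The algorithm therefore stops almost surely, is $\delta$-probably correct, and satisfies \eqref{eq:old} as read in Remark~\ref{rem:compare}. \qed

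\end{document}
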